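\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\rnd}{rnd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\title{Stochastic Rounding at the Language-Model Head:\\
One Shared Threshold Is Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much cross-entropy must a language model lose when its logits are
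accumulated at low precision? For $n$ additions on a grid of spacing $h$, we
determine the smallest possible worst-case loss in the limit of a large
vocabulary.

Among rounding schemes that update each accumulator separately, biased or not,
the answer is exactly $n\log\frac{\sinh(h/2)}{h/2}\approx nh^2/24$. It is
attained by stochastic rounding (SR) with one random threshold per step, shared
by all logits. SR with independent thresholds has worst-case loss about
$nh^2/8$. We also find the exact value for schemes that encode all accumulators
jointly. As $h\to0$, these gain at most a factor $\pi e/6$, about a quarter of
a bit.

Two further results hold in floating point at every precision. Unbiasedness
forces the thresholds of each logit to be independent and uniform, so that only
their coupling across logits is free. Among non-anticipating couplings, sharing
minimizes expected cross-entropy and expected perplexity on every input.
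\end{abstract}

\section{Introduction}

Stochastic rounding (SR) removes the bias of round-to-nearest (RN) at the cost
of added variance. In the forward pass of a neural network this is usually
considered a poor exchange \citep{chmiel}. \citet{source} showed that the
outcome depends on the site. On DistilGPT-2, SR is better in the feedforward
layers, but at the language-model head it loses about twice as much
cross-entropy as RN. They attribute the reversal to a variance penalty: the
softmax ignores noise that is common to all logits, and the noise of SR at the
head is not of that kind.

That comparison uses fresh random bits for every operation. The definition of
SR, however, fixes only the law of each logit's computation, whereas the loss
depends on the joint law of all the logits. This raises the question studied
here: \emph{how much of the loss at the head is unavoidable, and which way of
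rounding incurs no more than that?}

The answer is the coupling that uses a single random number for the whole
vocabulary at each step. Sharing thresholds is a known device
(Section~\ref{sec:related}). We show that at the head it is optimal, including
against rules that are biased or are not stochastic rounding at all. Our
contributions are the following.

\begin{itemize}
\item We identify the \textbf{freedom left by unbiasedness} in floating point
(Theorem~\ref{thm:rigid}), and show that sharing is the best non-anticipating
use of it on every input (Theorem~\ref{thm:instance}).
\item We prove a \textbf{loss bound with no Taylor remainder}, valid in every
format and for every vocabulary size (Theorem~\ref{thm:upper}). On a uniform
grid it is two to three times smaller than the exact worst case of independent
SR (Proposition~\ref{prop:others}).
\item Our main result is the \textbf{exact minimax loss} on a uniform grid as
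the vocabulary grows, for every reduction length and spacing
(Theorem~\ref{thm:minimax}). We obtain it both for separate updates of the
accumulators, where sharing attains it, and for arbitrary joint updates.
\end{itemize}

\section{Background and related work}

\subsection{Threshold rounding}

A \emph{format} is a closed set $\F\subset\R$ that contains $0$ and is unbounded
in both directions. Our two examples are the uniform grid $h\Z$ and binary
floating point with $t\ge2$ significand bits and unbounded exponents, for which
we put $u=2^{1-t}$. If $x\notin\F$ has neighbors $x^-<x<x^+$ in $\F$, let
$\ulp(x)=x^+-x^-$, and call $f(x)=(x-x^-)/\ulp(x)$ the \emph{residue} of $x$. For
$x\in\F$, let $x^-=x$ and $\ulp(x)=f(x)=0$. Rounding with threshold $z\in[0,1)$
is
\[
\rnd(x,z)=x^-+\ulp(x)\,\ind[z<f(x)].
\]
This is nondecreasing in $x$. A uniform $z$ gives SR, and $z=\frac12$ gives RN
with a tie rule that plays no role below. Writing $\{\cdot\}$ for the fractional
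part, the error is
\begin{equation}\label{eq:saw}
\rnd(x,z)-x=\ulp(x)\,\bigl(\{z-f(x)\}-z\bigr).
\end{equation}

\subsection{Correlated rounding and limits of quantization}\label{sec:related}

\paragraph{Dither and shared thresholds.}
For uniform $z$, the term $\{z-f\}$ in \eqref{eq:saw} is uniform whatever $f$
is. This is the principle of subtractive dither \citep{schuchman,gray}. The
closest work to ours is that of \citet{s3r}, who share a threshold among the
channels of a gradient to save random bits. They observe that, for evenly spread
residues, half of the error variance then becomes a common offset, which they
remove by subtracting the mean error. \citet{drawonce} reuse a threshold across
successive roundings of one weight, and show that this minimizes every convex
cost of its movement. \citet{suresh} correlate thresholds negatively, so that
errors cancel in a sum. These papers do not treat the cross-entropy of
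accumulated logits.

\paragraph{Quantizing the output layer.}
\citet{kadav} and \citet{softwater} quantize the weights of the head, the former
by exploiting the shift invariance of the softmax. \citet{adler} study minimax
Kullback--Leibler (KL) loss for a single entrywise quantization of a probability
vector. Here the format is given, the logits are rounded $n$ times, and the
final distribution is unknown until the last addend arrives.

\paragraph{Lower bounds.}
\citet{yang} show that mean-square distortions add when a running sum is
requantized along a network. Lemma~\ref{lem:accumulate} is an analogue for the
exponential cost that governs KL loss. For joint updates we combine it with the
lower bound and random codebooks of \citet{shannon}. The constant $\pi e/6$ is
the classical gap between scalar and vector quantization \citep{gish}.

\subsection{The computation under study}

The head computes $V$ logits $\lambda_j=\sum_{k=1}^n a_{kj}$, where $a_{kj}$ is
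the product of an activation and a weight. We allow any input
$a\in\R^{n\times V}$, and write $a_k$ for its rows and $s_k=a_1+\dots+a_k$ for
the exact partial sums. A \emph{threshold array} is a random matrix $(z_{kj})$
whose law does not depend on $a$. With one rounding per multiply-add, it
produces
\[
\hat s_0=0,\qquad x_k=\hat s_{k-1}+a_k,\qquad \hat s_{kj}=\rnd(x_{kj},z_{kj}).
\]
\emph{Independent SR} uses $nV$ independent uniform thresholds.

Let $p=\softmax(\lambda)$ and $\Delta=\hat s_n-\lambda$, and let
$\cL(\lambda)=-\lambda_y+\log\sum_je^{\lambda_j}$ be the cross-entropy for a
target $y$. As in \citet{source}, the excess loss and the divergence from $p$ to
$\softmax(\hat s_n)$ are
\begin{equation}\label{eq:loss}
\delta\cL=\log\sum_jp_je^{\Delta_j}-\Delta_y,\qquad
\KL=\log\sum_jp_je^{\Delta_j}-p^\top\Delta .
\end{equation}
Neither changes when the same number is added to every $\Delta_j$. The
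divergence is the mean of $\delta\cL$ over $y\sim p$. If $\E\Delta=0$, then
$\E\,\delta\cL=\E\KL$ for every target.

\section{Shared-threshold stochastic rounding}

This section states the algorithm and compares it with the other unbiased
threshold arrays. \emph{Shared SR} (Algorithm~\ref{alg}) takes $z_{kj}=z_k$.
Each logit, viewed alone, is computed by ordinary SR, so the usual scalar error
bounds \citep{connolly} still apply to it.

\begin{algorithm}[ht]
\caption{Shared-threshold stochastic rounding}\label{alg}
\begin{algorithmic}[1]
\State $\hat s\gets0$
\For{$k=1,\dots,n$}
\State Draw one $z_k$ uniformly from $[0,1)$
\State $\hat s_j\gets\rnd(\hat s_j+a_{kj},z_k)$ for all $j$
\EndFor
\State \Return $\softmax(\hat s)$
\end{algorithmic}
\end{algorithm}

The orientation of the threshold matters. The variable-precision kernel of
\citet[Algorithm~1]{source} measures its threshold in the direction
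$s_{\rm dir}$. To implement Algorithm~\ref{alg}, it must receive $z_k$ when
$s_{\rm dir}=1$ and $1-z_k$ when $s_{\rm dir}=-1$.

\subsection{Unbiasedness forces independence along a reduction}

On $h\Z$ the residue of $x_{kj}$ is $\{a_{kj}/h\}$, whatever happened earlier.
Every array with uniform entries is then unbiased, and one could reduce the
variance by correlating thresholds along a column. Floating point excludes
this.

\begin{theorem}[Rigidity]\label{thm:rigid}
In floating point, a threshold array satisfies $\E\Delta=0$ for all inputs if
and only if the entries of each column are independent and uniform.
\end{theorem}

\begin{proof}[Proof sketch]
A large $k$th addend moves the accumulator to a binade of any large spacing $H$.
Unbiasedness there makes $z_{kj}-\hat s_{k-1,j}/H$ uniform modulo $1$. Since
this holds for infinitely many $H$, the threshold is independent of the
accumulator. Suitable earlier addends make the accumulator record any event of
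the form ``$z_{ij}<f_i$ for all $i<k$''. Appendix~\ref{app:rigid} gives the
complete proof.
\end{proof}

\subsection{Optimality on every input}

It remains to choose how the columns are coupled. Call an array
\emph{non-anticipating} if every $z_{kj}$ is uniform conditionally on rows
$1,\dots,k-1$. Recall that $G$ is \emph{submodular} if
$G(v\wedge v')+G(v\vee v')\le G(v)+G(v')$. For smooth $G$, this says that the
mixed second derivatives are nonpositive.

\begin{lemma}[\citealp{tchen,lovasz}]\label{lem:lovasz}
Let $G$ be submodular on $\{0,1\}^V$, let $b\in\{0,1\}^V$ be random with
$\E b_j=f_j$, and let $z$ be uniform on $[0,1)$. Then
$\E G(b)\ge\E G(\ind[z<f_1],\dots,\ind[z<f_V])$.
\end{lemma}

\begin{theorem}[Instance optimality]\label{thm:instance}
For every format, input and target, shared SR minimizes $\E\cL(\hat s_n)$ among
non-anticipating arrays. It also minimizes $\E e^{\theta\cL(\hat s_n)}$ for each
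$0<\theta\le1$.
\end{theorem}

The proof is the standard argument for common random numbers in monotone
systems \citep{glasserman,backhoff,berard}.

\begin{proof}
For $i\ne j$, and with $g=\nabla\cL=p-e_y$,
\[
\partial_i\partial_j\cL=-p_ip_j\le0,\qquad
\partial_i\partial_je^{\theta\cL}
=\theta e^{\theta\cL}(\theta g_ig_j-p_ip_j)\le0 .
\]
Let $G_n$ be either function, and define
\[
G_{k-1}(s)=\int_0^1G_k\bigl(\rnd(s_1+a_{k1},z),\dots,\rnd(s_V+a_{kV},z)\bigr)\,dz .
\]
Nondecreasing maps applied coordinatewise commute with $\wedge$ and $\vee$, so
every $G_k$ is submodular. Given the earlier rows, $G_k(\hat s_k)$ is a
submodular function of the bits $\ind[z_{kj}<f(x_{kj})]$, whose means are
$f(x_{kj})$. Lemma~\ref{lem:lovasz} gives
$\E G_k(\hat s_k)\ge\E G_{k-1}(\hat s_{k-1})$. Hence
$\E G_n(\hat s_n)\ge G_0(0)$, and shared SR achieves equality.
\end{proof}

If $N$ scored positions use independent arrays, expected perplexity is the
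product of their values of $\E e^{\cL/N}$, so sharing minimizes it too.

The non-anticipation hypothesis is needed. On $h\Z$, with $n=V=2$ and
$a=\frac h2I$, the array with $z_{11}=z_{22}$ and $z_{12}=z_{21}$ has no loss at
all. Theorem~\ref{thm:minimax} shows that such arrays gain nothing in the worst
case over large vocabularies.

\section{Worst-case analysis of the cross-entropy loss}

This section bounds the loss of shared SR, computes the worst cases of
independent SR and RN, and then compares all three with arbitrary rounding
schemes. For a bounded random variable $Y$, put
\[
J(Y)=\log\E e^Y-\E Y .
\]
The functional $J$ is invariant under translation and additive over independent
sums. Its value on a uniform variable of width $h$ is
\begin{equation}\label{eq:kappa}
\kappa(h)=\log\frac{\sinh(h/2)}{h/2}
=\sum_{r\ge1}\log\Bigl(1+\frac{h^2}{4\pi^2r^2}\Bigr)\le\frac{h^2}{24}.
\end{equation}
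The function $\kappa$ is convex, being a cumulant generating function. The
series shows that $\kappa(0)=0$, that $\kappa$ increases, and that
$\kappa(h)/h^2$ decreases.

\subsection{The loss of shared thresholds}

Let $H_k=\max_j\ulp(x_{kj})$, which is determined before $z_k$ is drawn.

\begin{theorem}[Loss bound]\label{thm:upper}
For every format, vocabulary size, input and target, shared SR satisfies
\[
\E\,\delta\cL=\E\KL\le\sum_{k=1}^n\E\,\kappa(H_k).
\]
The right side is at most $n\kappa(h)$ on $h\Z$, and at most
$\frac{u^2}{24}\sum_k\E\|x_k\|_\infty^2$ in floating point.
\end{theorem}

\begin{proof}
Let $\varepsilon_{kj}=\hat s_{kj}-x_{kj}$ and write $\ulp(x_{kj})=\theta H_k$
with $\theta\in[0,1]$. By \eqref{eq:saw},
\[
\varepsilon_{kj}+H_k(z_k-\tfrac12)
=\theta\,H_k\bigl(\{z_k-f(x_{kj})\}-\tfrac12\bigr)+(1-\theta)\,H_k(z_k-\tfrac12).
\]
Given the past, this is a convex combination of two centered uniform variables
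of width $H_k$. Its exponential therefore has conditional mean at most
$e^{\kappa(H_k)}$. With $B=\sum_kH_k(z_k-\frac12)$ and $K=\sum_k\kappa(H_k)$,
successive conditioning gives $\E e^{\Delta_j+B-K}\le1$ for every $j$. Neither
$B$ nor $K$ depends on $j$, so
\[
\delta\cL=K-B-\Delta_y+\log\sum_jp_je^{\Delta_j+B-K}.
\]
Both $B$ and $\Delta_y$ have mean zero, and the last term has nonpositive mean
by Jensen's inequality. The final claims follow from \eqref{eq:kappa} and, in
floating point, $\ulp(x)\le u|x|$.
\end{proof}

Subtractive dither normally requires a decoder that removes the dither in
higher precision. Here the dither is the common shift $-B$, and the softmax
removes it.

\paragraph{The variance penalty.}
Write $\Var_p(v)=\sum_jp_jv_j^2-(p^\top v)^2$. For unbiased rounding, the
variance penalty of \citet{source} is $\frac12\E\Var_p(\Delta)$. The next bound
shows how it depends on $p$.

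\begin{proposition}\label{prop:variance}
For every format and input, and every probability vector $q$, shared SR
satisfies
\[
\tfrac12\E\Var_q(\Delta)\le\frac{1-\sum_jq_j^3}{24}\sum_{k=1}^n\E H_k^2 .
\]
\end{proposition}

\begin{proof}
The vectors $\varepsilon_k$ are martingale differences, so
$\E\Var_q(\Delta)=\sum_k\E\Var_q(\varepsilon_k)$. Condition on the past and
rescale so that $H_k=1$. Then $\varepsilon_{kj}=\theta_j(\ind[z<f_j]-f_j)$ with
$\theta\in[0,1]^V$. The expected variance is convex in $\theta$, so we may take
$\theta\in\{0,1\}^V$. Setting $\theta_j=0$ has the same effect as setting
$f_j=0$, so we may take every $\theta_j=1$. By \eqref{eq:saw},
\[
\E\Var_q(\varepsilon_k)=\frac1{12}-\int_0^1m(z)^2\,dz,\qquad
m(z)=\sum_jq_j\bigl(\{z-f_j\}-\tfrac12\bigr).
\]
The periodic function $m$ has slope $1$, and at $f_j$ it jumps down across an
interval $I_j$ of length $q_j$. (Coincident jumps are taken one after another.)
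Since $m^3/3$ has no net change over a period,
$\int_0^1m^2=\sum_j\int_{I_j}v^2\,dv\ge\sum_jq_j^3/12$.
\end{proof}

On a uniform grid, a step achieves equality when
$f_j=q_1+\dots+q_{j-1}+q_j/2$, which centers every $I_j$ at zero.

\subsection{The loss of independent thresholds and of RN}

Define
\[
\iota(h)=\max_{0\le f\le1}\bigl[\log(1-f+fe^h)-fh\bigr]=\kappa(h)+h\kappa'(h).
\]
The maximum occurs at $f=1/h-1/(e^h-1)$, and $e^{\iota(h)}$ is the ratio of
\citet{specht}. Replacing a variable by one with the same mean, supported on the
endpoints of its range, can only increase $J$. Thus $\iota(h)$ is the largest
value of $J$ on an interval of length $h$. The properties of $\kappa$ give
$2\kappa\le\iota\le3\kappa$, and $\iota(h)\sim h^2/8$ as $h\to0$.

\begin{proposition}\label{prop:others}
On $h\Z$, as $V\to\infty$, the quantity $\sup_a\E\KL$ tends to $n\iota(h)$ for
independent SR and to $\iota(nh)$ for RN.
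\end{proposition}

\begin{proof}
Under SR, each $\Delta_j$ is a sum of $n$ independent centered errors, each in
an interval of length $h$. Hence
$\E\KL\le\log\sum_jp_j\E e^{\Delta_j}\le n\iota(h)$. If every addend is $fh$ for
the maximizing $f$, then $p$ is uniform and the $\Delta_j$ are bounded and
i.i.d. The law of large numbers gives equality in the limit.

Under RN, $\KL=J(\Delta_y)$ with $y\sim p$ and $|\Delta_y|\le nh/2$, which gives
the upper bound. Conversely, use constant columns with entries
$\pm(h/2-\eta)$. All addends are absorbed, so $\Delta_j=\mp n(h/2-\eta)$. As
$V\to\infty$, the numbers of columns of each sign can be chosen to approximate
any split of the mass of $p$. Now let $\eta\downarrow0$.
\end{proof}

\subsection{The minimax loss over all rounding schemes}

\paragraph{Model.}
Let $C\ge1$ be an integer. A \emph{scheme of reach $C$} on $h\Z$ consists of a
random seed $\omega$, independent of the input, and measurable updates
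\[
\hat s_k=\Phi_k(\hat s_{k-1},a_k,\omega)\in(h\Z)^V,\qquad
\|\hat s_k-\hat s_{k-1}-a_k\|_\infty\le Ch,\qquad \hat s_0=0 .
\]
It is \emph{local} if $\hat s_{kj}$ depends only on $\hat s_{k-1,j}$, $a_{kj}$
and $\omega$. Every threshold array is a local scheme of reach $1$. A scheme may
be biased, may treat each step and logit differently, and may use the low digits
of the accumulators to record earlier errors. Some limit on the reach is needed,
because a single unbounded integer can store a sum to any accuracy.

Let $M_{\rm loc}(V,C)$ and $M_{\rm all}(V,C)$ be the infima of $\sup_a\E\KL$ over
local schemes and over all schemes of reach $C$.

\paragraph{The cost of one rounding.}
Put $\varphi(x)=e^x-1-x\ge0$. Expanding both sides shows that
\begin{equation}\label{eq:pyth}
\E\varphi(Y+d)=J(Y)+\varphi\bigl(d+\log\E e^Y\bigr)\qquad(d\in\R),
\end{equation}
so $J(Y)=\min_d\E\varphi(Y+d)$. Let $J(Y\mid\cG)$ be the expectation of $J$
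applied to the conditional law of $Y$ given $\cG$. It is the minimum of
$\E\varphi(Y+d)$ over $\cG$-measurable $d$. Finally, define
\[
Z_\alpha=\int_\R e^{-\alpha\varphi(x)}dx=e^\alpha\alpha^{-\alpha}\Gamma(\alpha),
\qquad
\gamma(h)=\sup_{\alpha>0}\frac1\alpha\log\frac h{Z_\alpha}.
\]
The function $\gamma$ is positive, nondecreasing and lower semicontinuous.
Stirling's inequalities $1\le Z_\alpha\sqrt{\alpha/2\pi}\le e^{1/(12\alpha)}$,
with $\alpha=2\pi e/h^2$ for the lower bound, give
\begin{equation}\label{eq:gamma}
\frac{h^2}{4\pi e}\Bigl(1-\frac{h^2}{12\pi e}\Bigr)\le\gamma(h)\le\frac{h^2}{4\pi e}.
\end{equation}

\begin{lemma}\label{lem:density}
Let $D\in\R^N$ be a bounded random vector with density at most $w^{-N}$. Then
$\frac1N\sum_jJ(D_j)\ge\gamma(w)$. If $N=1$, then $J(D)\ge\kappa(w)$.
\end{lemma}

\begin{proof}
Translate $D$ so that $J(D_j)=\E\varphi(D_j)$ for all $j$. The first claim
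follows from
\[
e^{-\alpha\sum_j\E\varphi(D_j)}\le\E e^{-\alpha\sum_j\varphi(D_j)}\le(Z_\alpha/w)^N .
\]
For $N=1$, the mean of $\varphi$ under a density bounded by $1/w$ is least when
the density is uniform on the sublevel interval of $\varphi$ of length $w$. By
\eqref{eq:pyth}, that mean is at least $\kappa(w)$.
\end{proof}

\paragraph{Accumulation of the cost.}
On random addends these costs add, however the state is encoded.

\begin{lemma}\label{lem:accumulate}
Let $a_1,a_2,\dots$ be independent and uniform on $[0,\ell]^N$, with partial
sums $s_k$. Let $X_0$ be constant and $X_k=\Psi_k(X_{k-1},a_k)$, where each map
$\Psi_k(x,\cdot)$ takes at most $(\ell/w)^N$ values. Then
\[
\frac1N\sum_jJ(-s_{kj}\mid X_k)\ge k\gamma(w).
\]
If $N=1$, the same holds with $\kappa$ in place of $\gamma$.
\end{lemma}

\begin{proof}
Choose $c(X_k)\in\R^N$ with $J(-s_{kj}\mid X_k)=\E\varphi(c_j(X_k)-s_{kj})$, and
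put $D=c(X_k)-a_k$. Condition on $X_{k-1}=x$, and mark conditional quantities
with the subscript $x$. Then $D$ is a function of $a_k$, so it is independent of
$s_{k-1}$. Summing over the possible values of $c(X_k)$ bounds its density by
$(\ell/w)^N\ell^{-N}=w^{-N}$. By \eqref{eq:pyth} and independence,
\[
\E_x\varphi(D_j-s_{k-1,j})\ge J_x(D_j-s_{k-1,j})=J_x(D_j)+J_x(-s_{k-1,j}).
\]
Average over $j$ and $x$, apply Lemma~\ref{lem:density}, and induct on $k$.
\end{proof}

\begin{theorem}[Exact minimax loss]\label{thm:minimax}
Let $n\ge1$ and $h>0$.
\begin{enumerate}
\item[(a)] For every $C$,
\[
\lim_{V\to\infty}M_{\rm loc}(V,C)=n\kappa(h),
\]
and shared SR attains this value.
\item[(b)] For every $C$,
\[
\liminf_{V\to\infty}M_{\rm all}(V,C)\ge(n-1)\gamma(h)+\kappa(h).
\]
This is sharp: $\limsup_{V\to\infty}M_{\rm all}(V,C)$ tends to the right side as
$C\to\infty$.
\end{enumerate}
\end{theorem}

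\begin{proof}[Proof sketch]
The first $n-1$ rows are drawn as in Lemma~\ref{lem:accumulate}, which bounds
the uncertainty left about $s_{n-1}$. The last row concentrates $p$ on a random
set of logits, so the scheme cannot know earlier where accuracy is needed. The
set is small enough that its addends reveal little about the joint encoding. Its
logits have density proportional to $e^{-\lambda}$, which makes them uniform
after weighting by $p$. Identity~\eqref{eq:pyth} then splits the loss into the
inherited uncertainty and the cost $\kappa(h)$ of ending on the grid. The upper
bounds come from Theorem~\ref{thm:upper} and from periodic random codebooks.
Appendix~\ref{app:minimax} gives the complete proof.
\end{proof}

By \eqref{eq:kappa} and \eqref{eq:gamma}, the two values differ by a factor less
than $1.44$ whenever $h\le1$. Part~(a) also transfers to floating point, as
shown in Appendix~\ref{app:float}.

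\begin{corollary}\label{cor:float}
Let $\Lambda$ be a power of two, let $h=u\Lambda$, and suppose $nCu<1/20$.
Consider inputs whose exact partial sums $s_{kj}$, $k\ge1$, lie in
$[5\Lambda/4,7\Lambda/4]$. On these inputs, floating-point shared SR has
$\E\KL\le n\kappa(h)$. Every local scheme with floating-point accumulators and
errors at most $Ch$ per step has worst-case loss at least
$(1-20nCu)\,n\kappa(h)-o(1)$ as $V\to\infty$.
\end{corollary}

\section{Numerical evaluation}

\subsection{Worst-case inputs}

Table~\ref{tab} evaluates the four worst-case losses at $n=768$, the reduction
length of the DistilGPT-2 head.

\begin{table}[ht]
\centering
\caption{Worst-case expected KL loss in nats on $h\Z$, for $n=768$ and
$V\to\infty$.}\label{tab}
\begin{tabular}{llrrr}
\toprule
Scheme & Exact value & $h=2^{-2}$ & $h=2^{-4}$ & $h=2^{-6}$\\
\midrule
RN & $\iota(nh)$ & $186$ & $43.1$ & $8.5$\\
Independent SR & $n\iota(h)$ & $6.0$ & $0.375$ & $0.0234$\\
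Shared SR (best local) & $n\kappa(h)$ & $2.0$ & $0.125$ & $0.0078$\\
Best joint & $(n-1)\gamma(h)+\kappa(h)$ & $1.4$ & $0.088$ & $0.0055$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Inputs without drift}

RN is far from its worst case when the residues are evenly spread, and shared SR
should be compared with it there too. Let logit $j$ use the grid $h_j\Z$, and
suppose the residues $\{a_{kj}/h_j\}$ are independent and uniform. For any
threshold array, \eqref{eq:saw} gives
\[
\Delta_j=h_j\sum_kU_{kj}-T_j,\qquad T_j=h_j\sum_k(z_{kj}-\tfrac12),
\]
where the $U_{kj}$ are i.i.d.\ uniform on $[-\frac12,\frac12)$ and independent
of the array. For fixed weights $q$, therefore,
\[
\E\Var_q(\Delta)=\frac n{12}\sum_jq_j(1-q_j)h_j^2+\E\Var_q(T).
\]
The second term vanishes for RN and equals the first for independent SR. For
shared SR it is $\frac n{12}\Var_q(h_1,\dots,h_V)$. When the spacings agree, the
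error vectors of shared SR and RN have the same law modulo a common shift. The
factor of two against independent SR is the one noted by \citet{s3r}.

At the DistilGPT-2 head, the measurements of \citet[Appendix~B]{source} give
ratios $2.9$, $2.4$, $2.2$, $2.2$ and $2.2$ between the variance penalty of SR
and the quadratic cost of RN, for $t=6,\dots,10$. This is consistent with the
calculation above. It suggests that sharing would remove most of the gap at the
higher precisions, provided the accumulators of likely tokens usually lie in the
same binade. We have not tested this prediction.

\subsection{Limitations}

The lower bounds are limits in $V$, and our proof needs vocabularies far larger
than those in use. They take the worst case over weights as well as activations,
so they do not restrict schemes tuned to one model. They also assume no storage
beyond the $V$ accumulators, which excludes compensated summation.

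In floating point, the comparison with all local schemes is proved only when
$nu$ is small. Theorems~\ref{thm:rigid}, \ref{thm:instance} and~\ref{thm:upper}
have no such restriction. RN can still be better on particular inputs, for
instance when small centered addends are absorbed. Throughout, thresholds are
exactly uniform and there is no overflow.

\section{Discussion and conclusion}

A large part of the loss of SR at the head comes from drawing thresholds
independently across the vocabulary. On a fine uniform grid, that part is two
thirds of the worst-case loss, and half of the variance penalty on evenly spread
residues. Sharing removes it, keeps every logit unbiased, and needs $n$ random
numbers instead of $nV$. No local scheme improves on the remaining worst case
for large vocabularies, so accepting bias brings no gain in that sense.

Other transformer sites also ignore a common shift. Attention scores enter a
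softmax. In GPT-2, a constant added to all coordinates of an output projection
is erased by every later layer normalization, and
Proposition~\ref{prop:variance} with uniform $q$ bounds the centered error that
remains. The final loss need not be submodular in these intermediate values,
however, and the best coupling at those sites is open.

\appendix

\section{Proof of rigidity}\label{app:rigid}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Independent uniform thresholds give errors with conditional mean zero, which
proves sufficiency. For necessity, fix a column and drop its index. Zero addends
are added exactly, so $\E\hat s_k=s_k$ for every $k$ and every input. Each
rounding error therefore has mean zero.

\emph{The threshold is independent of the accumulator.}
Fix $a_1,\dots,a_{k-1}$. Then $X=\hat s_{k-1}$ takes finitely many values. Let
$H>2\max|X|$ be a power of two and put $Y=2^{t-1}H$. Since $t\ge2$, the numbers
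$Y$, $Y+H$ and $Y+2H$ are consecutive in $\F$. Take $a_k=Y+Hv$ with
$v\in[\frac12,\frac32)$. By \eqref{eq:saw},
\[
\E\{z_k-X/H-v\}=\E z_k
\]
for all $v$ in a full period. Every nonconstant Fourier coefficient of the
fractional part is nonzero. Integrating against $e^{2\pi irv}$ thus gives
$\E e^{2\pi ir(z_k-X/H)}=0$ for every integer $r\ne0$. So the entire function
\[
\tau\longmapsto\sum_\xi\E\bigl[e^{2\pi irz_k}\ind[X=\xi]\bigr]\,e^{-2\pi ir\xi\tau}
\]
vanishes at the points $1/H$, which accumulate at $0$. It is identically zero.
Distinct exponentials are linearly independent, so each coefficient vanishes.
Hence $z_k$ is uniform and independent of $X$.

\emph{The accumulator records the earlier thresholds.}
Let $k\ge2$ and $f_1,\dots,f_{k-1}\in(0,1)$. Take $a_1=1+f_1u$, and
$a_i=-(1-f_i)u$ for $1<i<k$. The first step gives $1+u$ if $z_1<f_1$, and $1$
otherwise. From $1+u$, step $i$ stays there if $z_i<f_i$, and falls to $1$
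otherwise. Once the accumulator is at most $1$, it remains so. Thus $X=1+u$
exactly when $z_i<f_i$ for all $i<k$. These events are closed under intersection
and generate $\sigma(z_1,\dots,z_{k-1})$. Therefore $z_k$ is independent of
$(z_1,\dots,z_{k-1})$.
\end{proof}

\section{Proof of the minimax theorem}\label{app:minimax}

\subsection{Lower bounds}\label{app:lower}

We construct a random input on which every deterministic scheme has the stated
mean loss. Averaging over the seed then covers randomized schemes.

\paragraph{The input.}
Put $R=nCh$, so that $|\hat s_{kj}-s_{kj}|\le R$ always. Fix $\ell>0$, a multiple
$L>4R$ of $h$, and an integer $m\le V$. Draw the following independently:
\begin{itemize}
\item the first $n-1$ rows $A$, with i.i.d.\ entries uniform on $[0,\ell]$;
\item a uniformly random set $S$ of $m$ columns;
\item for each $j\in S$, a number $\lambda_j$ with density $e^{-\lambda}/\beta$
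on $[0,L]$, where $\beta=1-e^{-L}$.
\end{itemize}
Set $a_{nj}=\lambda_j-s_{n-1,j}$ for $j\in S$, and $a_{nj}=-n\ell-\log V$
otherwise. Then $\sum_{j\notin S}e^{\lambda_j}\le1$. For $j\in S$, let
$W_j=\beta e^{\lambda_j}/L$. This weight has mean $1$, and weighting by it makes
$\lambda_j$ uniform on $[0,L]$. Below, $o_m(1)$ is a quantity that tends to zero
as $m\to\infty$, at a rate depending only on $h$, $R$ and $L$.

\paragraph{Step 1: removing the normalization.}
Put
\[
\rho=\frac\beta{mL}\sum_{j=1}^Ve^{\lambda_j},\qquad
c=\log\Bigl(\frac\beta{mL}\sum_{j=1}^Ve^{\hat s_{nj}}\Bigr).
\]
The weights $W_j$ are bounded and i.i.d., so $\E(\rho-1)^2=o_m(1)$. The number
$c$ is a function of $\hat s_n$, and $\log\sum_jp_je^{\Delta_j}=c-\log\rho$.
Applying \eqref{eq:pyth} to $\Delta_y$ with $y\sim p$ gives
\[
\frac1m\sum_{j\in S}W_j\varphi(\Delta_j-c)
\le\rho\sum_{j=1}^Vp_j\varphi(\Delta_j-c)
=\rho\KL+\rho\,\varphi(-\log\rho).
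\]
We have $0\le\KL\le2R$ and
$\rho\,\varphi(-\log\rho)=1-\rho+\rho\log\rho\le(\rho-1)^2$. Hence
\begin{equation}\label{eq:step1}
\E\KL\ge\E\,\frac1m\sum_{j\in S}W_j\varphi(\Delta_j-c)-o_m(1).
\end{equation}

\paragraph{Step 2: separating the last rounding.}
Fix $S$ and $j\in S$. Let $\cG_j$ be generated by $\hat s_{n-1}$ and the columns
of $A$ indexed by $S\setminus\{j\}$. Define
\[
\xi_j=\hat s_{n-1,j}-s_{n-1,j},\qquad
\mu_j=\log\E[e^{\xi_j}\mid\cG_j],\qquad
d_j=\hat s_{nj}-c-x_{nj}.
\]
Then $x_{nj}=\lambda_j+\xi_j$ and $\Delta_j-c=d_j+\xi_j$. The row $a_n$ is
determined by $\cG_j$, by $x_{nj}$, and by
$\lambda'=(\lambda_i)_{i\in S\setminus\{j\}}$. The same is therefore true of
$d_j$, which we write as $d_j(x_{nj})$.

Integrate over $\lambda_j$ with $A$ and $\lambda'$ fixed, and substitute
$x=\lambda_j+\xi_j$. Since $|\xi_j|\le R$ and $\varphi\ge0$,
\[
\E\,W_j\varphi(\Delta_j-c)\ge\frac1L\int_R^{L-R}\E\varphi\bigl(d_j(x)+\xi_j\bigr)\,dx .
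\]
For fixed $x$, the number $d_j(x)$ is determined by $(\cG_j,\lambda')$, and
$\lambda'$ is independent of $A$. Applying \eqref{eq:pyth} conditionally on
$(\cG_j,\lambda')$, the integrand equals
$J(\xi_j\mid\cG_j)+\E\varphi(d_j(x)+\mu_j)$. Undo the substitution in the second
term, and let $\chi_j=\ind[2R\le\lambda_j\le L-2R]$. We obtain
\begin{equation}\label{eq:step2}
\E\,W_j\varphi(\Delta_j-c)\ge
\Bigl(1-\frac{2R}L\Bigr)J(-s_{n-1,j}\mid\cG_j)+\E\,W_j\chi_j\varphi(d_j+\mu_j).
\end{equation}

\paragraph{Step 3: the cost of ending on the grid.}
Let $\varphi_h(x)=\min_{r\in\Z}\varphi(x+rh)$. This function is $h$-periodic. It
is Lipschitz, because the minimum is attained with $|x+rh|\le h$. If $x$ is
uniform on a period, the minimizer $x+rh$ has density at most $1/h$. By
Lemma~\ref{lem:density}, the mean of $\varphi_h$ over a period is at least
$\kappa(h)$.

Put $b_j=\mu_j-\xi_j$, which depends only on $(A,S)$. Since
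$\hat s_{nj}\in h\Z$,
\[
\frac1m\sum_{j\in S}W_j\chi_j\varphi(d_j+\mu_j)
\ge\min_{0\le\theta\le h}\frac1m\sum_{j\in S}W_j\chi_j\,\varphi_h(b_j-\theta-\lambda_j).
\]
Condition on $(A,S)$. For each $\theta$, the summands on the right are
independent. Each has mean at least $(1-4R/L)\kappa(h)$, because $L-4R$ is a
multiple of $h$. They are bounded, and Lipschitz in $\theta$, with constants
depending only on $h$ and $L$. Chebyshev's inequality on a finite net of values
of $\theta$ now gives
\begin{equation}\label{eq:step3}
\E\,\frac1m\sum_{j\in S}W_j\chi_j\varphi(d_j+\mu_j)
\ge\Bigl(1-\frac{4R}L\Bigr)\kappa(h)-o_m(1).
\end{equation}

\paragraph{Step 4: the inherited cost.}
For $k<n$, given $\hat s_{k-1}$, each coordinate of $\hat s_k$ takes at most
$Q=\ell/h+2C+1$ values.

If the scheme is local, the columns evolve independently, so
$J(-s_{n-1,j}\mid\cG_j)=J(-s_{n-1,j}\mid\hat s_{n-1,j})$. By
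Lemma~\ref{lem:accumulate} with $N=1$, this is at least $(n-1)\kappa(\ell/Q)$.
Together with \eqref{eq:step1}--\eqref{eq:step3}, this yields
\begin{equation}\label{eq:local}
\E\KL\ge\Bigl(1-\frac{4R}L\Bigr)\bigl[(n-1)\kappa(\ell/Q)+\kappa(h)\bigr]-o_m(1).
\end{equation}

For a general scheme, choosing $S$ and then $j\in S$ uniformly is the same as
choosing $T=S\setminus\{j\}$ uniformly and then $j\notin T$ uniformly. Fix $T$
and condition on its columns of $A$. Apply Lemma~\ref{lem:accumulate} to the
other $N=V-m+1$ columns, with the whole vector $\hat s_k$ as the state. Each
update takes at most $Q^V$ values, so
\[
\frac1N\sum_{j\notin T}J(-s_{n-1,j}\mid\cG_j)\ge(n-1)\,\gamma(\ell Q^{-V/N}).
\]
Thus \eqref{eq:local} holds with $\gamma(\ell Q^{-V/N})$ in place of
$\kappa(\ell/Q)$.

In both cases let $V\to\infty$, then $m\to\infty$, and then $\ell,L\to\infty$.
Since $\ell/Q\to h$ and $\gamma$ is lower semicontinuous, both lower bounds of
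Theorem~\ref{thm:minimax} follow.\qed

\subsection{Upper bounds}

Theorem~\ref{thm:upper} gives the upper bound in (a). For (b), fix $\eta>0$.

\paragraph{A target error law.}
Under the density $q_\alpha=e^{-\alpha\varphi}/Z_\alpha$, the mean of $\varphi$
is $\log\alpha-\Gamma'(\alpha)/\Gamma(\alpha)$, which lies between $1/(2\alpha)$
and $1/\alpha$. The differential entropy
$\alpha\int\varphi q_\alpha+\log Z_\alpha$ is therefore continuous in $\alpha$
and takes all real values. Choose $\alpha$ so that it equals $\log h$. Then
\[
\int\varphi q_\alpha=\frac1\alpha\log\frac h{Z_\alpha}\le\gamma(h).
\]
Dilate $q_\alpha$ slightly, and then condition it on a long interval
$I=[-Kh/2,Kh/2)$, where $K$ is a positive integer. This gives a density $q$ on
$I$ with $\int\varphi q<\gamma(h)+\eta$ and entropy greater than $\log h+\delta$,
for some $\delta>0$.

Let $\mathcal B=\{d\in I^V:\sum_j\varphi(d_j)\le V(\gamma(h)+\eta)\}$. For large
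$V$, the law of large numbers shows that, with probability at least $\frac12$, a
sample from $q^{\otimes V}$ lies in $\mathcal B$ and has density at most
$h^{-V}e^{-\delta V}$. Hence
\begin{equation}\label{eq:volume}
\operatorname{vol}(\mathcal B)\ge\tfrac12h^Ve^{\delta V}.
\end{equation}

\paragraph{The scheme.}
The grid $(h\Z)^V$ has $K^V$ classes modulo $(Kh\Z)^V$. For each $1\le k<n$, the
seed assigns to every class an independent offset, uniform on $I^V$. Write
$o_k(g)$ for the offset of the class of $g$, and put $o_0=0$. The stored vector
$\hat s_k$ represents the point $\hat s_k+o_k(\hat s_k)$.

Step $k$ forms $v=\hat s_{k-1}+o_{k-1}(\hat s_{k-1})+a_k$. If $k<n$, each class
has exactly one member $g$ whose error $d=g+o_k(g)-v$ lies in $I^V$. Among these,
store the one that minimizes $\sum_j\varphi(d_j)$, and call its error $D_k$. If
$k=n$, round $v$ with a shared uniform threshold $z$. This scheme has reach at
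most $2K$.

\paragraph{Its loss.}
Whatever $v$ is, the $K^V$ candidate errors are independent and uniform on
$I^V$. So $D_1,\dots,D_{n-1}$ are i.i.d.\ and have exchangeable coordinates. By
\eqref{eq:volume}, the probability that no candidate lies in $\mathcal B$ is at
most $\exp(-e^{\delta V}/2)$. Since $\varphi$ is bounded on $I$,
\[
J(D_{kj})\le\E\varphi(D_{kj})\le\gamma(h)+\eta+o(1)\qquad(V\to\infty).
\]
By \eqref{eq:saw},
\[
\Delta_j+h(z-\tfrac12)=\sum_{k<n}D_{kj}+U_j,
\]
where $U_j$ is uniform on $[-h/2,h/2)$ and independent of the $D_k$. The law of
this sum does not depend on $j$. Shift invariance and Jensen's inequality in
\eqref{eq:loss} give, for every input,
\[
\E\KL\le J\Bigl(\sum_{k<n}D_{k1}+U_1\Bigr)
\le(n-1)\bigl(\gamma(h)+\eta+o(1)\bigr)+\kappa(h).
\]
Since $\eta$ was arbitrary, this completes the proof of
Theorem~\ref{thm:minimax}.\qed

\subsection{Floating point}\label{app:float}

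\begin{proof}[Proof of Corollary~\ref{cor:float}]
We have $R=nCh<\Lambda/4$, so all computed values from the first step on lie in
$[\Lambda,2\Lambda]$. There the format coincides with $h\Z$, and
Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, use the input of Appendix~\ref{app:lower} with $m=V$,
$\ell=\Lambda/(2n)$ and $L=\Lambda/2$, and add $5\Lambda/4\in h\Z$ to its first
row. This translation leaves the proof of \eqref{eq:local} unchanged. Here
$4R/L=8nCu$ and $\ell/Q\ge h/(1+6nCu)$. Since $\kappa(h)/h^2$ decreases,
$\kappa(\ell/Q)\ge(1-12nCu)\kappa(h)$. Substituting in \eqref{eq:local} proves
the claim.
\end{proof}

\end{document}
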